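# Sharp RIC Bounds for Boundedly Many Sparse Solutions, and a Critical Exponent $q=\frac12$ for $\ell_q$ Minimization with Column Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $k\ge2$, the condition $\delta_k<\frac13$ on the restricted isometry constant (RIC) guarantees exact recovery of $k$-sparse signals by $\ell_q$ minimization with $0<q\le1$. It cannot be relaxed, since two $k$-sparse signals can have the same measurements at $\delta_k=\frac13$. This paper determines how far such bounds can be raised when a bounded ambiguity is allowed, for real matrices and noiseless data. We show that (i) if $\delta_k\le\delta<\frac{k-1}{2k-1}$, then the number of $k$-sparse solutions is bounded in terms of $k$ and $\delta$ alone, while at $\delta=\frac{k-1}{2k-1}$ there can be arbitrarily many, all of them $\ell_q$ minimizers for every $q\in(0,1]$; (ii) the corresponding sharp bound on $\delta_s$ has a closed form for every $2\le s\le2k-1$; (iii) the sharp bound on $\delta_k$ under which $\ell_q$ minimization recovers each $k$-sparse signal after deleting a bounded, signal-dependent set of columns tends to $\frac12$ as $k\to\infty$ if and only if $q\le\frac12$.

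## I. Introduction

Compressed sensing [5], [8] seeks a sparse vector $x\in\mathbb R^n$ from measurements $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ has fewer rows than columns. A vector is $k$-sparse if its number $\|x\|_0$ of nonzero entries is at most $k$. We assume $k\ge2$ throughout. The basic model is
$$\min\|z\|_0,\quad\text{s.t. }\Phi z=y,\tag{1}$$
and its usual relaxations are
$$\min\|z\|_q^q,\quad\text{s.t. }\Phi z=y,\qquad 0<q\le1.\tag{2}$$
Conditions for their success are commonly stated through the following constant of Candès and Tao [5].

**Definition I.1.** The RIC $\delta_s=\delta_s(\Phi)$ is the least $\delta\ge0$ such that every $s$-sparse $z$ satisfies
$$(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2 .$$

Zhou, Kong, Luo and Xiu [15] gave bounds on $\delta_{tk}$ and $\delta_k$ under which the $k$-sparse minimizers of (2) solve (1). Their bounds are strongest when $q=1$ or $q^{q/(q-1)}k$ is an integer, notably at $q=\frac12$. There they obtain $\delta_k<\frac13$ for even $k$ and slightly less for odd $k$, and they ask for improvements at the other exponents.

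For exact recovery, the limit of the $\delta_k$ bound is known. Cai and Zhang [3] proved that $\delta_k<\frac13$ suffices for $q=1$, and uniform $\ell_1$ recovery implies uniform $\ell_q$ recovery [9]. At $\delta_k=\frac13$ two $k$-sparse vectors can have the same image [3], so no decoder does better. At other orders the sharp $\ell_1$ bound on $\delta_{tk}$ is $t/(4-t)$ for $t<\frac43$ [12] and $\sqrt{(t-1)/t}$ for $t\ge\frac43$ [4], and it has recently been extended to the LASSO [14]. For the optimal $\ell_q$ bound on $\delta_{2k}$, see [7], [13].

The example at $\delta_k=\frac13$ is a mild failure, however. It has only two sparse solutions, and deleting one column removes the wrong one. We ask how large the RIC must be before the number of $k$-sparse minimizers, or the number of columns that must be deleted, can grow with the size of the matrix.

The closest earlier work is that of Abo Khamis, Gilbert, Ngo and Rudra [1], who introduced list versions of sparse approximation and bounded list sizes for incoherent dictionaries. Cheraghchi [6] relates restricted isometries to the list decoding of codes, which is a different problem. We know of no earlier sharp RIC bound for the number of sparse solutions. Our contributions are the following.

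(i) The number of $k$-sparse solutions under $\delta_k\le\delta$ is bounded independently of $m$, $n$, $\Phi$ and $y$ if and only if $\delta<\frac{k-1}{2k-1}$. The same holds for the number of $k$-sparse minimizers of (2), for each $q\in(0,1]$.

(ii) We find the exact bound for every order $2\le s\le2k-1$. It equals $\frac{s-1}{2k-1}$ when $s(s-1)\le2k(k-1)$, and follows a second formula beyond that point.

(iii) Let $q\le\frac12$ and $\delta_k\le\delta<\frac{k-1}{2k+3\sqrt k}$. Then each $k$-sparse signal becomes the unique minimizer of (2) after suitable columns are deleted, and their number is bounded in terms of $k$ and $\delta$. For each $q>\frac12$ and all large $k$, this fails at an RIC bounded away from $\frac12$. Thus $q=\frac12$, which is distinguished in [15] by an integrality condition, is a true transition point for this problem.

Section II states three lemmas. Sections III and IV contain the results on $\delta_s$ and on $\delta_k$. Section V lists what remains open, and Section VI gives all proofs.

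## II. Key Lemmas

For integers $2\le s\le2k-1$, define
$$
\kappa=\begin{cases}\dfrac{2k+s-2}{2k-s},& s(s-1)\le2k(k-1),\\[3mm]
\dfrac{k-1}{2k-s}+\dfrac sk(1+\omega)^2,& s(s-1)>2k(k-1),\end{cases}
\qquad\quad \Delta(k,s)=\frac{\kappa-1}{\kappa+1}.\tag{3}
$$
In the second case $s>k$, and
$$\omega=\sqrt{\frac{(k-1)(s-k)}{s(2k-s)}}.$$
In the first case $\Delta(k,s)=\frac{s-1}{2k-1}$.

The first lemma says that, below $\Delta(k,s)$, the average of sparse vectors with a common image cannot be small. It plays the role of the averaging step in the Johnson bound of coding theory. Its proof averages isometry inequalities over sparse subvectors, as in [4], [12].

**Lemma II.1.** *Let $\delta_s\le\delta<\Delta=\Delta(k,s)$. Put $\eta=1-\delta/\Delta$ if $s=k$, and $\eta=(\Delta-\delta)/2$ otherwise. Let $x$ be a random vector with finitely many values, all of them $k$-sparse solutions of $\Phi x=y$. Then*
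$$\|\mathbb Ex\|_2^2\ge\eta\,\mathbb E\|x\|_2^2 .$$

Minimizers of (2) need not be sparse. The next lemma bounds the image of an arbitrary vector from below.

**Lemma II.2.** *Suppose $a\|z\|_2^2\le\|\Phi z\|_2^2\le b\|z\|_2^2$ for all $k$-sparse $z$. Put*
$$g_j=\|\Phi e_j\|_2^2,\qquad a'=a-(b-a)\frac{1+\sqrt k/2}{k-1}.$$
*Let $z\in\mathbb R^n$, and let $p_j\in(0,1]$, $j\in\operatorname{supp}z$, satisfy $\sum p_j\le k$. Then*
$$\|\Phi z\|_2^2\ge\sum_{j\in\operatorname{supp}z}z_j^2\Big(g_j-\frac{g_j-a'}{p_j}\Big).$$

The last lemma is a scalar inequality that supplies the weights $p_j$. It is the source of the restriction $q\le\frac12$.

**Lemma II.3.** *Let $0<q\le\frac12$. Let $u_j>0$ and $g_j\in(1,3]$ be finitely many numbers with*
$$\sum u_j^q\le k,\qquad\sum u_j\sqrt{3-g_j}>k .$$
*Then there are $p_j\in(0,1]$ such that $\Lambda=\sum u_j^2\big(g_j-\frac{g_j-1}{p_j}\big)$ satisfies one of the following:*

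*(a) $\sum p_j\le k/2$ and $\Lambda>0$;*

*(b) $\sum p_j\le k$ and $\Lambda>k$.*

## III. Main Results on $\delta_s$ with $2\le s<2k$

**Theorem III.1.** *Let $2\le s\le2k-1$ and $\Delta=\Delta(k,s)$.*

*(i) If $\delta_s(\Phi)\le\delta<\Delta$, then every system $\Phi z=y$ has at most $\eta^{-k}$ solutions that are $k$-sparse, where $\eta$ is as in Lemma II.1.*

*(ii) For every $L\ge2$ there are $\Phi$ with $n=Lk$ columns and $\delta_s(\Phi)\le\Delta$, and a vector $y$, such that $\Phi z=y$ has $L$ disjointly supported $k$-sparse solutions. Each is a global minimizer of (1), and of (2) for every $q\in(0,1]$.*

The bound is therefore exact for each pair $(k,s)$, and failure occurs at the endpoint itself. Orders $s\ge2k$ need no discussion, because $\delta_{2k}<1$ already gives uniqueness. Taking $s=k$ yields the following.

**Corollary III.2.** *If $\delta_k\le\delta<\frac{k-1}{2k-1}$, then (2) has at most*
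$$\Big(1-\frac{2k-1}{k-1}\,\delta\Big)^{-k}$$
*feasible points that are $k$-sparse. Under $\delta_k\le\frac{k-1}{2k-1}$ it can have $n/k$ minimizers that are $k$-sparse, for arbitrarily large $n$.*

For $k=2,3,4,5$ this bound on $\delta_k$ is $\frac13,\frac25,\frac37,\frac49$. If $k\to\infty$ with $s/k\to t$, the two cases of (3) meet at $t=\sqrt2$. Tab. 1 compares the limits with the sharp $\ell_1$ bounds.

| $t$ | $1/2$ | $1$ | $4/3$ | $3/2$ | $7/4$ |
|---|---|---|---|---|---|
| Exact $\ell_1$ recovery [4], [12] | 0.1429 | 0.3333 | 0.5000 | 0.5774 | 0.6547 |
| Boundedly many sparse solutions | 0.2500 | 0.5000 | 0.6667 | 0.7484 | 0.8605 |

*Tab. 1: Sharp bounds on $\delta_{tk}$ as $k\to\infty$.*

**Remark III.3.** (i) In the first case of (3), the matrix in Theorem III.1(ii) is a known system of equiangular lines with angle $\arccos\frac1{2k-1}$; see [11] and [10, Proposition 3.2]. What is new is that no matrix, with or without normalized columns, produces unbounded lists at a smaller RIC. In the second case we use a different matrix.

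(ii) For $s=k$, the same example with $L$ solutions also satisfies $\delta_k\le\frac{L-1}{2L-1}$. Conversely, for $\delta_k\le\delta<\Delta(k,k)$, Lemma II.1 applied to the uniform distribution allows at most $(1-\delta/\Delta(k,k))^{-1}$ disjointly supported $k$-sparse solutions.

## IV. Main Results on $\delta_k$

We now ask whether $\ell_q$ minimization can find the solutions counted above. For an index set $T$, consider (2) with the columns in $T$ deleted:
$$\min\|z\|_q^q,\quad\text{s.t. }\Phi z=y,\ z_T=0.\tag{4}$$

**Definition IV.1.** Let $\delta_k(\Phi)<1$, let $x$ be $k$-sparse, and put $y=\Phi x$. The *deletion number* $\nu_q(\Phi,x)$ is the least size of a set $T$, disjoint from $\operatorname{supp}x$, for which $x$ is the unique minimizer of (4). Let $\Delta_q(k)$ be the supremum of those $\delta<1$ for which $\nu_q(\Phi,x)$ is bounded over all matrices with $\delta_k(\Phi)\le\delta$ and all $k$-sparse $x$.

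Exact recovery means $\nu_q=0$, so $\Delta_q(k)\ge\frac13$ by [3], [9]. In Theorem III.1(ii), singling out one of the $L$ solutions requires $T$ to meet the other $L-1$ supports. Hence
$$\Delta_q(k)\le\frac{k-1}{2k-1},\qquad0<q\le1.\tag{5}$$

**Theorem IV.2.** *(i) Let $0\le\delta<\frac{k-1}{2k+3\sqrt k}$. There is a constant $C(k,\delta)$ such that $\nu_q(\Phi,x)\le C(k,\delta)$ whenever $0<q\le\frac12$, $\delta_k(\Phi)\le\delta$ and $x$ is $k$-sparse. Moreover, given $\Phi$, $y$, $k$, $\delta$ and such a $q$, one can solve at most $C(k,\delta)$ adaptively chosen problems (4) so that every $k$-sparse solution of $\Phi z=y$ is among the returned minimizers.*

*(ii) Let $\frac12<q\le1$. There are $c_q>0$ and $k_q$ such that, for every $k\ge k_q$ and every $L$, some $\Phi$ and some $k$-sparse $x$ satisfy*
$$\delta_k(\Phi)\le\tfrac12-c_q,\qquad\nu_q(\Phi,x)\ge L .$$

Combining this with (5) identifies the critical exponent.

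**Corollary IV.3.** *If $0<q\le\frac12$, then $\Delta_q(k)=\frac12-O(k^{-1/2})$. If $\frac12<q\le1$, then $\limsup_{k\to\infty}\Delta_q(k)<\frac12$.*

For $q\le\frac12$, bounded deletion therefore works asymptotically as far as the list of sparse solutions stays bounded. For $q>\frac12$, including $q=1$, it stops strictly earlier. Part (i) counts global minimizations of (4) and makes no claim about running time.

## V. Concluding Remarks

Allowing boundedly many sparse solutions raises the bound $\delta_k<\frac13$ to exactly $\delta_k<\frac{k-1}{2k-1}$. As $k\to\infty$, $\ell_q$ minimization with bounded deletion reaches the same limit precisely when $q\le\frac12$. Two questions remain open. Our bound on the list size is exponential in $k$, and we do not know whether a bound independent of $k$ holds for each fixed $\delta<\frac12$ and all large $k$. We have also not determined $\Delta_q(k)$ exactly for general $k$, nor its limiting value when $q>\frac12$.

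## VI. Proofs

Auxiliary symbols are local to each proof.

**Proof of Lemma II.1.** Put $a=1-\delta$, $b=1+\delta$ and
$$N=\mathbb E\|x\|_2^2,\quad X=\|\mathbb Ex\|_2^2,\quad D=\mathbb E\sum_j\|\Phi e_j\|_2^2x_j^2,\quad Y=\|y\|_2^2 .$$
Write each value of $x$ as a sum of $k$ disjointly supported $1$-sparse pieces, some of which may be zero. For $0\le r\le k$, let $x[r]$ be the sum of $r$ pieces drawn uniformly without replacement. Let $x'[r']$ be formed independently from an independent copy $x'$ of $x$. The images of all $k$ pieces add up to $y$, so
$$
\begin{aligned}
\mathbb E\|x[r]\|_2^2&=\frac rkN,&\qquad \mathbb E\|\Phi x[r]\|_2^2&=\frac rkD+\frac{r(r-1)}{k(k-1)}(Y-D),\\
\mathbb E\langle x[r],x'[r']\rangle&=\frac{rr'}{k^2}X,& \mathbb E\langle\Phi x[r],\Phi x'[r']\rangle&=\frac{rr'}{k^2}Y.
\end{aligned}\tag{6}
$$
A sum of $s$ independent copies of $x[1]$ is $s$-sparse. Taking expectations in its upper isometry inequality gives
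$$kD+(s-1)Y\le b\big(kN+(s-1)X\big).\tag{7}$$
We now bound the left side of (7) from below.

*Case 1: $s(s-1)\le2k(k-1)$.* Here $s\le2k-2$. Take $r+r'=s$ with $0\le r,r'\le k$, and put $f=\frac{2rr'}{s(s-1)}$. The lower isometry inequality for $x[r]-x'[r']$, together with (6), gives
$$kD+(s-1)\Big[\frac{k(1-f)}{k-1}(Y-D)-fY\Big]\ge a\big(kN-(s-1)fX\big).\tag{8}$$
Both sides are affine in $f$, so (8) holds for every $f$ lying between two attained values.

We check that $f_*=\frac s{2k+s-2}$ is such a number. The most balanced split gives $f\ge\frac12\ge f_*$. If $s\le k$, the split $(s,0)$ gives $f=0$. If $s>k$, the split $(k,s-k)$ gives $f\le f_*$, because
$$s^2(s-1)-2k(s-k)(2k+s-2)=(2k-s)\big(2k(k-1)-s(s-1)\big)\ge0 .$$
At $f=f_*$, the left side of (8) equals $(kD+(s-1)Y)/\kappa$. Combining with (7),
$$k(a\kappa-b)N\le(s-1)(b+a\kappa f_*)X.\tag{9}$$

*Case 2: $s(s-1)>2k(k-1)$.* Put $r=s-k$, so that $\omega^2=\frac{(k-1)r}{s(k-r)}$. The vector $z=(1+\omega)x-\omega\frac kr\,x'[r]$ is $s$-sparse. By (6),
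$$\mathbb E\|\Phi z\|_2^2=Y+\frac{\omega^2(k-r)}{r(k-1)}(kD-Y)=\frac{kD+(s-1)Y}{s}.$$
Since $k\kappa/s=(1+\omega)^2+k\omega^2/r\ge2\omega(1+\omega)$, we also have
$$\mathbb E\|z\|_2^2=\frac{k\kappa}sN-2\omega(1+\omega)X\ge\frac{k\kappa}s(N-X).$$
The lower isometry inequality and (7) now give
$$k(a\kappa-b)N\le\big((s-1)b+ka\kappa\big)X.\tag{10}$$

In both cases $(a\kappa-b)N\le2(a\kappa+b)X$. Also $a\kappa-b=(\kappa+1)(\Delta-\delta)$ and $a\kappa+b\le\kappa+1$. Hence $X\ge\frac12(\Delta-\delta)N$.

If $s=k$, then Case 1 applies with $\kappa f_*=1$ and $k(\kappa+1)=4k-2$. In that event (9) reads $X\ge(1-\delta/\Delta)N$. ∎

**Proof of Lemma II.2.** The matrix $M=\Phi^{\mathsf T}\Phi-aI$ has a nonnegative quadratic form on $k$-sparse vectors. For any $f$ with $N$ nonzero entries,
$$f^{\mathsf T}Mf\ge-\frac{(N-k)_+}{k-1}\sum_jM_{jj}f_j^2.\tag{11}$$
This is immediate for $N\le k$. For $N>k$ it follows by averaging $f_T^{\mathsf T}Mf_T\ge0$ over the $k$-subsets $T$ of $\operatorname{supp}f$.

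Take $f_j=z_j\chi_j/p_j$ on $\operatorname{supp}z$, where the $\chi_j$ are independent Bernoulli variables with means $p_j$. Then
$$\mathbb Ef^{\mathsf T}Mf=z^{\mathsf T}Mz+\sum_jM_{jj}z_j^2(1/p_j-1).$$
The variable $N_j=N-\chi_j$ is independent of $\chi_j$, and its mean and variance are at most $k$. Therefore
$$\mathbb E[(N-k)_+\mid\chi_j=1]\le1+\mathbb E(N_j-\mathbb EN_j)_+\le1+\tfrac12\sqrt k .$$
With $\varepsilon=(1+\sqrt k/2)/(k-1)$, the expectation of (11) becomes
$$\|\Phi z\|_2^2\ge\sum_jg_jz_j^2-(1+\varepsilon)\sum_j(g_j-a)z_j^2/p_j .$$
Finally, $g_j\le b$ gives $(1+\varepsilon)(g_j-a)\le g_j-a'$. ∎

**Proof of Lemma II.3.** We omit indices and write $\langle f\rangle=\frac1k\sum f_j$. Put $\alpha=\sqrt{g-1}$ and $\beta=\sqrt{3-g}$. Since $\alpha^2+\beta^2=2$, there are angles $|\varphi|\le\pi/4$ with
$$\alpha=\cos\varphi+\sin\varphi,\qquad\beta=\cos\varphi-\sin\varphi,\qquad g=2+2\sin\varphi\cos\varphi .$$
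Let $A=\langle\alpha u\rangle$ and $B=\langle\beta u\rangle$. By assumption, $B>1$ and $\langle u^q\rangle\le1$.

*Case 1: $A\le1$.* We prove (a). If there are at most $k/2$ indices, take $p=1$, so that $\Lambda=\sum u^2>0$. Otherwise choose $\tau>0$ such that the numbers $p=\min\{1,\alpha u/\tau\}$ sum to $k/2$.

Replace $\alpha$ by $\min\{\alpha,\tau/u\}=\tau p/u$, and update $g,\beta,\varphi,A,B$ accordingly. Only indices with $p=1$ are affected, and their terms in $\Lambda$ equal $u^2$ regardless of $g$. So $\Lambda$ is unchanged, and still $A\le1<B$. Now $A=\tau/2$ and
$$\Lambda/k=\langle gu^2\rangle-2A^2 .$$

Put $\gamma=\frac{1-q}{2-q}\in[\frac13,\frac12)$ and $\theta=\frac{1+\gamma}2$, so that $\theta\le2\gamma$. We claim that
$$(g/2)^\gamma\ge\cos\varphi+\gamma\sin\varphi=\theta\alpha+(1-\theta)\beta.\tag{12}$$
Indeed, $|\binom\gamma i|\le\frac18$ for $i\ge2$, so $(1+t)^\gamma\ge1+\gamma t-t^2/4$ for $|t|\le\frac12$. With $t=\sin\varphi\cos\varphi$, the difference between the two sides of (12) is thus at least
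$$(1-\cos\varphi)\Big(1-\gamma\sin\varphi-\tfrac14\cos^2\varphi\,(1+\cos\varphi)\Big)\ge0 .$$

Suppose that $\Lambda\le0$. Since $2\gamma+q(1-\gamma)=1$, (12) and Hölder's inequality give
$$\theta A+(1-\theta)B\le\langle(g/2)^\gamma u\rangle\le\langle gu^2/2\rangle^\gamma\langle u^q\rangle^{1-\gamma}\le A^{2\gamma}\le A^\theta\le\theta A+1-\theta .$$
This contradicts $B>1$.

*Case 2: $A>1$.* We prove (b). Here $\langle u\cos\varphi\rangle=\frac{A+B}2>1$. If there are at most $k$ indices, then $p=1$ gives $\Lambda=\sum u^2\ge(\sum u)^2/k>k$. Otherwise choose $\lambda>0$ such that the numbers $p=\min\{1,u/\lambda\}$ sum to $k$.

Let $\mathbb E$ be the average with weights $p/k$, and put $U=u/p=\max\{u,\lambda\}$. Then
$$\mu:=\mathbb EU\ge\mathbb E[U\cos\varphi]>1 .$$
We have $\mathbb E[p^{q-1}U^q]=\langle u^q\rangle\le1$. Jensen's inequality and $q\le\frac12$ therefore give
$$\mathbb E\log U\le(1/q-1)\,\mathbb E\log p\le\mathbb E\log p\le0.\tag{13}$$
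In particular $\lambda\le1$, so $\lambda^2\le U$. Since $U=\lambda$ wherever $p<1$,
$$\Lambda/k=\mathbb E\big[U^2-\lambda^2g(1-p)\big].$$
Furthermore,
$$g(1-p)\le2(1-p)+(1-p)^2+\sin^2\varphi\cos^2\varphi\le-2\log p+2(1-\cos\varphi).$$
Using this, (13) and $\lambda^2\le U$, we obtain
$$\Lambda/k\ge\mathbb E[U^2+2\lambda^2\log U]-2\mu+2\,\mathbb E[U\cos\varphi].$$
The function $t^2+2\lambda^2\log t$ is convex on $[\lambda,\infty)$. So the first term is at least $\mu^2+2\lambda^2\log\mu\ge\mu^2$, and $\Lambda/k>\mu^2-2\mu+2\ge1$. ∎

**Proof of Theorem III.1.** (i) We pass to a spread subfamily, a device familiar from sunflower lemmas [2]. Suppose $F$ is a finite set of $k$-sparse solutions with $|F|>\eta^{-k}$. For an index set $C$, let $F_C=\{x\in F:C\subseteq\operatorname{supp}x\}$. Choose $C$ maximal under inclusion subject to
$$|F_C|\ge\eta^{|C|}|F| .$$
The empty set satisfies this condition, so $C$ exists. Since $F_C$ is nonempty, $|C|\le k$, and hence $|F_C|>1$.

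Let $x$ be uniform on $F_C$, and put $\tilde x=x-(\mathbb Ex)_C$. The values of $\tilde x$ are $k$-sparse, have a common image, and are not all zero. For $j\in C$ we have $\mathbb E\tilde x_j=0$. For $j\notin C$, maximality gives $\mathbb P(\tilde x_j\ne0)<\eta$, while Cauchy–Schwarz gives
$$(\mathbb E\tilde x_j)^2\le\mathbb P(\tilde x_j\ne0)\,\mathbb E\tilde x_j^2 .$$
Thus $\|\mathbb E\tilde x\|_2^2<\eta\,\mathbb E\|\tilde x\|_2^2$, contrary to Lemma II.1.

(ii) Split the indices into blocks $B_1,\dots,B_L$ of size $k$, and put $\sigma_i=k^{-1/2}\sum_{j\in B_i}z_j$. For $c,\gamma>0$, define a positive semidefinite matrix $G$ by
$$z^{\mathsf T}Gz=c\Big(\|z\|_2^2-\sum_i\sigma_i^2\Big)+\gamma\Big(\sum_i\sigma_i\Big)^2.\tag{14}$$
Its kernel consists of the vectors that are constant on each block and have total sum zero. Let $\Phi^{\mathsf T}\Phi$ be a positive multiple of $G$, and let $y=\Phi\mathbf 1_{B_1}$. The solutions of $\Phi z=y$ are $z=\sum t_i\mathbf 1_{B_i}$ with $\sum t_i=1$. They satisfy $\|z\|_0\ge k$ and $\|z\|_q^q=k\sum|t_i|^q\ge k$. So every $\mathbf 1_{B_i}$ minimizes both (1) and (2). It remains to choose $c$, $\gamma$ and the scale.

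*Case 1: $s(s-1)\le2k(k-1)$.* Take $c=2$, $\gamma=1$ and $\Phi^{\mathsf T}\Phi=\frac k{2k-1}G$. This matrix has unit diagonal and off-diagonal entries $\pm\frac1{2k-1}$. Gershgorin's theorem gives $\delta_s\le\frac{s-1}{2k-1}$.

For Remark III.3(ii), let $z$ be $k$-sparse. Gershgorin's theorem gives $z^{\mathsf T}Gz\ge\|z\|_2^2$. The inequalities $\sum\sigma_i^2\ge(\sum\sigma_i)^2/L$ and $(\sum\sigma_i)^2\le\|z\|_2^2$ give $z^{\mathsf T}Gz\le(3-2/L)\|z\|_2^2$. After rescaling, $\delta_k\le\frac{L-1}{2L-1}$.

*Case 2: $s(s-1)>2k(k-1)$.* With $r=s-k$, take
$$\gamma=1+\omega,\qquad c=\frac{s+r/\omega}{k-r},\qquad\Phi^{\mathsf T}\Phi=\frac2{\kappa+1}G .$$
It suffices to show that $\|z\|_2^2\le z^{\mathsf T}Gz\le\kappa\|z\|_2^2$ for $s$-sparse $z$. The definition of $\omega$ gives
$$\kappa=c+\frac{s\gamma-c}k,\qquad(k-r)s\gamma=s(k-r)+\frac{(k-1)r}\omega\ge(k-r)c .$$
The case assumption implies $r/\omega\ge k-r$, and so $c\ge\frac{2k}{2k-s}$.

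Let $z$ have $r_i$ nonzero entries in $B_i$. We sum only over blocks with $r_i\ge1$. Then $\sum r_i\le s$ and $\|z\|_2^2\ge\sum k\sigma_i^2/r_i$. The upper bound follows from
$$
\kappa\|z\|_2^2-z^{\mathsf T}Gz\ge\sum_i\Big(\frac{s\gamma-c}{r_i}+c\Big)\sigma_i^2-\gamma\Big(\sum_i\sigma_i\Big)^2\ge\gamma\Big[s\sum_i\frac{\sigma_i^2}{r_i}-\Big(\sum_i\sigma_i\Big)^2\Big]\ge0 .
$$

For the lower bound, put $j_0=k(1-1/c)\ge s/2$ and $d(j)=c(j_0-j)/j$. Then
$$z^{\mathsf T}Gz-\|z\|_2^2\ge\sum_id(r_i)\sigma_i^2+\gamma\Big(\sum_i\sigma_i\Big)^2.\tag{15}$$
If all $r_i\le j_0$, we are done. Otherwise say $r_1>j_0$, so the other $r_i$ sum to at most $s-r_1<j_0$. Put $\psi=1/d$. Since $\psi(j)/j$ is positive and increasing on $(0,j_0)$, we have $\sum_{i\ne1}\psi(r_i)\le\psi(s-r_1)$. By Cauchy–Schwarz,
$$\sigma_1^2\le\Big(\frac1\gamma+\psi(s-r_1)\Big)\Big[\gamma\Big(\sum_i\sigma_i\Big)^2+\sum_{i\ne1}d(r_i)\sigma_i^2\Big].$$
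Hence the right side of (15) is nonnegative provided that $\psi(r_1)+\psi(s-r_1)\le-1/\gamma$. Now
$$\psi(j)+\psi(s-j)=-\frac1c\Big(2+\frac{j_0(2j_0-s)}{(j-j_0)(j+j_0-s)}\Big)$$
is nondecreasing on $(j_0,k]$. Since $d(k)=-1$ and $d(r)=1+1/\omega$, its value at $j=k$ is $-1/\gamma$. This proves the lower bound. ∎

**Proof of Theorem IV.2.** (i) Put $a=1-\delta$, $b=1+\delta$ and $b'=b+\frac{b-a}{k-1}$, and let $a'$ be as in Lemma II.2. The inequality $b'<3a'$ is equivalent to
$$\delta<\frac{k-1}{2k+2+\frac32\sqrt k},$$
which holds because $2\le\frac32\sqrt k$. Multiply $\Phi^{\mathsf T}\Phi$ and these four constants by a common factor, depending only on $k$ and $\delta$, so that
$$1<a'\le a\le g_j\le b\le b'<3,\qquad g_j=\|\Phi e_j\|_2^2 .$$
In particular, $\|\Phi u\|_2\le\sqrt3\|u\|_1$ for every $u$.

*Step 1.* We claim that for some $\xi=\xi(k,\delta)\in(0,1)$ there are no disjointly supported vectors $u^0,\dots,u^k$ and vector $w$ with
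$$\|w\|_2^2=k,\qquad\|u^i\|_q^q\le k,\qquad\|\Phi u^i-w\|_2\le\xi\quad(0\le i\le k).\tag{16}$$
Suppose (16) holds. All smallness conditions on $\xi$ below depend only on $k$ and $\delta$. For small $\xi$ we have $\|u^i\|_1^2\ge k/4$.

Call $u\in\{u^0,\dots,u^k\}$ *light* if $\sum_j|u_j|\sqrt{3-g_j}\le k$. If $u$ is not light, apply Lemma II.3 to the moduli of its nonzero entries. The resulting weights satisfy $\sum u_j^2/p_j\ge\|u\|_1^2/k\ge\frac14$, so
$$\sum_ju_j^2\Big(g_j-\frac{g_j-a'}{p_j}\Big)\ge\Lambda+\frac{a'-1}4 .$$
Under alternative (b), Lemma II.2 gives $\|\Phi u\|_2^2\ge k+\frac{a'-1}4$, which contradicts (16) for small $\xi$. If two of the vectors, $u$ and $u'$, satisfy alternative (a), then their weights together sum to at most $k$. Lemma II.2 then gives
$$4\xi^2\ge\|\Phi(u-u')\|_2^2\ge\frac{a'-1}2,$$
again a contradiction for small $\xi$. So at least $k$ of the vectors are light, say $u^1,\dots,u^k$.

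We sample one coordinate from each of them, as in Maurey's empirical method. Independently for each $i$, draw $j$ with probability $\pi_{ij}$ proportional to $|u^i_j|\sqrt{3-g_j}$, and set $f^i=u^i_je_j/\pi_{ij}$. Then $\mathbb Ef^i=u^i$. Put $M=bI-\Phi^{\mathsf T}\Phi$. We have
$$M_{jj}=b-g_j\le\frac{k-1}k(b'-g_j)\le\frac{k-1}k\cdot\frac{b'}3\,(3-g_j),$$
so lightness gives $\mathbb E(f^i)^{\mathsf T}Mf^i\le k(k-1)b'/3$. The vector $f=f^1+\dots+f^k$ is $k$-sparse, and the $u^i$ are orthogonal. Therefore
$$0\le\mathbb Ef^{\mathsf T}Mf\le k^2(k-1)\frac{b'}3-\sum_{i\ne l}\langle\Phi u^i,\Phi u^l\rangle\le k^2(k-1)\Big(\frac{b'}3-1\Big)+O_k(\xi).$$
The right side is negative for small $\xi$. This proves the claim.

*Step 2.* Let $S=\operatorname{supp}x$ and $y=\Phi x$; the case $x=0$ is trivial. Put $K=\lceil4k^2/\xi\rceil$. The columns indexed by $S$ span a space of dimension at most $k$. Cover its sphere of radius $\sqrt k$ by at most $R=R(k,\xi)$ balls of radius $\xi/2$ centered on that sphere.

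Start with $T=\emptyset$. Perform the following round as long as (4) has a feasible point $z\ne x$ with $\|z\|_q\le\|x\|_q$. Put $v=x-z_S$ and $u=z_{S^c}$. Then $\Phi u=\Phi v$ and
$$\|u\|_q^q\le\|x\|_q^q-\|z_S\|_q^q\le\|v\|_q^q ,$$
so $v\ne0$. Rescale $u$ and $v$ together so that $\|\Phi v\|_2^2=k$. Then $\|v\|_2^2\le k$, and Hölder's inequality gives $\|u\|_q^q\le\|v\|_q^q\le k$. Let $\hat u$ retain the $K$ entries of $u$ of largest modulus, with ties broken by index. End the round by adding $\operatorname{supp}\hat u$ to $T$.

Every discarded entry has modulus at most $(k/K)^{1/q}$. Hence
$$\|\Phi\hat u-\Phi v\|_2\le\sqrt3\,\|u-\hat u\|_1\le\sqrt3\,k(k/K)^{1/q-1}\le\sqrt3\,k^2/K\le\xi/2 .$$
The vectors $\hat u$ from different rounds have disjoint supports. If there were more than $kR$ rounds, then $k+1$ of the vectors $\Phi v$ would lie in one ball, and the corresponding $\hat u$ would satisfy (16). So the process stops after at most $kR$ rounds, and $\nu_q(\Phi,x)\le kRK$.

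*Step 3.* To obtain the list without knowing $S$, build a tree of problems (4) with root $T=\emptyset$ and depth $kR$. At each feasible node compute any minimizer $z$. The children of that node are the sets $T\cup J$, where $J$ ranges over all subsets of the positions of the $K+k$ entries of $z$ of largest modulus, with ties broken as before.

Fix a $k$-sparse solution $x$. At a node with $T\cap S=\emptyset$, either $z=x$, or $z$ starts a round of Step 2. In the latter case $T\cup\operatorname{supp}\hat u$ is a child and is again disjoint from $S$. There are at most $kR$ rounds, so some node returns $x$. The tree has at most $2^{(K+k)(kR+1)}$ nodes, and this number serves as $C(k,\delta)$ in both assertions.

(ii) Fix $\zeta$ with $1/q-1<\zeta<1$, which is possible because $q>\frac12$. For small $\varepsilon>0$ with $\varepsilon k$ an integer, put
$$\rho=1+\varepsilon,\qquad w=1+\zeta\varepsilon,\qquad\alpha=(1+2\varepsilon)^{-1/2},$$
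$$c=1+\alpha^2=2\rho\alpha^2,\qquad c_0=1+w^2/\alpha^2,\qquad b=3-(1-\zeta)\varepsilon .$$
Take a block $B_0$ of size $k$ and blocks $B_1,\dots,B_L$ of size $\rho k$. Write
$$\sigma_i=k^{-1/2}\sum_{j\in B_i}z_j,\qquad\sigma=\sum_{i\ge1}\sigma_i,\qquad\tau=\sum_{i\ge1}|\sigma_i| .$$
Define a positive semidefinite matrix $G$ by
$$z^{\mathsf T}Gz=c_0\big(\|z_{B_0}\|_2^2-\sigma_0^2\big)+c\sum_{i\ge1}\big(\|z_{B_i}\|_2^2-\sigma_i^2/\rho\big)+(\sigma_0+w\sigma)^2,$$
and let $\Phi^{\mathsf T}\Phi=\frac2{b+1}G$.

The vectors $x=\mathbf 1_{B_0}$ and $z^i=(\rho w)^{-1}\mathbf 1_{B_i}$, $i\ge1$, have the same image. Since $\rho^{1/q-1}\le1+(1/q-1)\varepsilon<w$,
$$\|z^i\|_q^q=k\rho^{1-q}w^{-q}<k=\|x\|_q^q .$$
So $x$ is not even a minimizer of (4) unless $T$ meets every $B_i$ with $i\ge1$. Hence $\nu_q(\Phi,x)\ge L$.

It remains to bound $\delta_k$. For $k$-sparse $z$ and $t_0,t\ge0$, Cauchy–Schwarz gives
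$$t_0^2\|z_{B_0}\|_2^2+t^2\sum_{i\ge1}\|z_{B_i}\|_2^2\ge(t_0|\sigma_0|+t\tau)^2.\tag{17}$$
Grouping the $\sigma_i$ by sign gives $\sum_{i\ge1}\sigma_i^2\le\frac12(\tau^2+\sigma^2)$. With $t_0=w/\alpha$ and $t=\alpha$ in (17),
$$
\begin{aligned}
z^{\mathsf T}Gz-\|z\|_2^2&\ge\Big(\frac w\alpha|\sigma_0|+\alpha\tau\Big)^2-c_0\sigma_0^2-\alpha^2(\tau^2+\sigma^2)+(\sigma_0+w\sigma)^2\\
&=2w(|\sigma_0|\tau+\sigma_0\sigma)+(w^2-\alpha^2)\sigma^2\ \ge0 .
\end{aligned}
$$

For the upper bound, put $\beta_0=\sqrt{b-c_0}$ and $\beta=\sqrt{b-c}$. Both equal $1+O(\varepsilon)$. By (17),
$$
\begin{aligned}
b\|z\|_2^2-z^{\mathsf T}Gz&\ge(\beta_0|\sigma_0|+\beta\tau)^2+c_0\sigma_0^2-(|\sigma_0|+w\tau)^2\\
&=(b-1)\sigma_0^2+2(\beta_0\beta-w)|\sigma_0|\tau+(\beta^2-w^2)\tau^2 .
\end{aligned}
$$
The coefficients depend only on $\zeta$ and $\varepsilon$, and they satisfy
$$b-1=2+O(\varepsilon),\qquad\beta_0\beta-w=O(\varepsilon),\qquad\beta^2-w^2=(1-\zeta)\varepsilon+O(\varepsilon^2).$$
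So this quadratic form in $(|\sigma_0|,\tau)$ is positive definite for $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\zeta$.

For $k\ge1/\varepsilon_0$, choose $\varepsilon=\lfloor\varepsilon_0k\rfloor/k\ge\varepsilon_0/2$. Then, for every $L$,
$$\delta_k(\Phi)\le\frac{b-1}{b+1}\le\frac12-\frac{(1-\zeta)\varepsilon_0}{16}.\qquad∎$$

## References

[1] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo and A. Rudra, "Sparse approximation, list decoding, and uncertainty principles," arXiv:1404.5190, 2014.

[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Ann. of Math.*, vol. 194, 2021.

[3] T. T. Cai and A. Zhang, "Sharp RIP bound for sparse signal and low-rank matrix recovery," *Appl. Comput. Harmon. Anal.*, vol. 35, 2013.

[4] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

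[5] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[6] M. Cheraghchi, "Coding-theoretic methods for sparse recovery," arXiv:1110.0279, 2011.

[7] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[10] Z. Jiang, J. Tidor, Y. Yao, S. Zhang and Y. Zhao, "Equiangular lines with a fixed angle," *Ann. of Math.*, vol. 194, 2021; arXiv:1907.12466.

[11] P. W. H. Lemmens and J. J. Seidel, "Equiangular lines," *J. Algebra*, vol. 24, 1973.

[12] R. Zhang and S. Li, "A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<\frac43)$," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

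[13] R. Zhang and S. Li, "Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization," *Appl. Comput. Harmon. Anal.*, vol. 47, 2019.

[14] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

[15] S. Zhou, L. Kong, Z. Luo and N. Xiu, "New RIC bounds via $\ell_q$-minimization with $0<q\le1$ in compressed sensing," arXiv:1308.0455, 2013.
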